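\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Size}{\operatorname{Size}}

\title{Evaluating Black-Box Classifiers by Cross-Fitting Without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tolerant goodness-of-fit testing for a black-box multi-class classifier. The null hypothesis is that no score separates real from classifier-generated observations with AUC above $1/2+\delta$. Chen and Lei test it with a cross-fitted rank-sum statistic, and prove asymptotic validity when the algorithm that learns the score is stable. We show that the same test, with the same normal cutoff, is asymptotically valid for \emph{every} algorithm when the likelihood ratio has no ties. If the optimal score has a bounded density, the level with $n$ observations and $K$ folds is at most $\alpha+O(K\log n/\sqrt n)$, and validity holds for all $K=o(\sqrt n)$. Both conditions are sharp. Outside one degenerate case, ties make the worst-case level exceed $\alpha$ for every fixed $K\ge2$ and tend to one as $K$ grows. Without ties, it can be arbitrarily close to one when $K\gg\sqrt n$. Finally, for fixed $K$, a correction computed from the held-out ROC curves gives asymptotic validity uniformly over all distributions and all algorithms, without refitting.
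\end{abstract}

\section{Introduction}

A probabilistic classifier makes a claim about the distribution of a label, and holdout data can be used to check that claim. Let $X\sim P_X$ be a feature and $Y\mid X\sim\Cat(\eta(X))$ a label in $\mathcal L=\{0,\dots,M-1\}$. We are given a black-box estimate $\hat\eta$ of $\eta$ and $n$ independent holdout pairs. The goal is to test
\begin{equation}\label{eq:null}
H_0:\ \rho\le\delta ,
\end{equation}
where $1/2+\rho$ is the largest area under the ROC curve (AUC) with which any score separates $P_X\times\Cat(\eta(X))$ from $P_X\times\Cat(\hat\eta(X))$.

\citet{CL} proposed to learn such a score, called a distinguisher, and to estimate its AUC on held-out observations. Their main theorem gives asymptotic level $\alpha$ for a sample-split test under a variance condition, and for a cross-fit test under three conditions. The fitted score must have a bounded density. A certain variance must be bounded below. Replacing one training point must change the score by a sub-Weibull amount of scale $n^{-1/2}(\log n)^{-\beta}$. The last requirement is the serious one, since the stability of a black-box algorithm is hard to verify from the data at hand \citep{KB}.

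We show that these conditions can be dropped unless the likelihood ratio has ties. The reason is that the test is one-sided and its target is a maximum. Under the null, a distinguisher whose AUC is well below the maximum almost never causes a rejection. A distinguisher whose AUC is close to the maximum must rank observations almost as the likelihood ratio does, however it was trained. Instability therefore matters only where the likelihood ratio leaves the ranking undetermined.

This leads to three results. Theorem~\ref{thm:main} bounds the type-1 error of the unmodified tests at every sample size, with no assumption on the algorithm. It also recovers the theorem of Chen and Lei, for fixed $K$, under weaker hypotheses. Theorem~\ref{thm:sharp} shows that neither the absence of ties nor the range $K=o(\sqrt n)$ can be relaxed. Theorem~\ref{thm:roc} removes the condition on ties by enlarging the cutoff when the held-out ROC curve has a nearly straight segment.

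\subsection*{Related Work}

\paragraph{Cross-fitting under conditions on the learner}
Central limit theorems for cross-validation usually require stability or concentration of the fitted loss \citep{Bayle,Lei}. \citet{Fava} allows weaker stability under a locality condition, and estimates the resulting correlation between folds by refitting. The result closest in spirit to ours is Theorem 3.4 of \citet{JLS}, on dual bounds for partially identified effects. Their cross-fit lower bound is valid if the fits are asymptotically deterministic, or if their bias is of larger order than $n^{-1/2}$. The observation that a poor fit protects a one-sided bound is theirs. Both alternatives are conditions on the learner. For the AUC we cover all learners at once, obtain a rate, and identify the distributions for which this is possible.

\paragraph{Arbitrary learners}
\citet[Theorem 4]{Du} cover every learner by using a cutoff of order $\sqrt K$. For $K=5$ and $\alpha=0.05$ it is about $4.69$ standard errors. They show that an inflation is necessary for their target, the mean performance of the fitted models. For the target in \eqref{eq:null} we show that $1.645$ suffices in the absence of ties. Sequential evaluation \citep{LvdL} also avoids stability, but trains most models on less data. Non-unique optima are a known source of irregularity \citep{LvdL}, and \citet{HY} exhibit non-normal cross-fit limits. Theorem~\ref{thm:sharp} establishes failure at every non-degenerate tied distribution. Its oscillating learners are related to the worst-case constructions of \citet{Nachum} and \citet{Du}.

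\paragraph{Ranking}
\citet{CLV} bound the variance of the H\'ajek projection of the excess ranking loss by a power of the excess risk, in order to obtain fast learning rates. Proposition~\ref{prop:regret} is a version of their inequality that holds for every distribution. Absorbing a fluctuation into the excess risk is standard in oracle inequalities for cross-validation \citep{VDL}. We use these two devices to control the level of a test.

\section{Test Procedure}

\subsection{Augmented sample and Neyman--Pearson separation}

The feature space $\mathcal X$ is standard Borel. Following \citet{CL}, draw $Y_i'\sim\Cat(\hat\eta(X_i))$ independently of $Y_i$ given $X_i$, and draw independent uniform variables $U_i,U_i'$ to break ties. Put
\[
V_i=(X_i,Y_i),\quad V_i'=(X_i,Y_i'),\quad Z_i=(V_i,U_i),\quad Z_i'=(V_i',U_i'),\quad W_i=(Z_i,Z_i').
\]
The $W_i$ are iid. Let $P_0,P_1$ be the laws of $Z_i,Z_i'$, and let $Q=(P_0+P_1)/2$. Sets and functions of $v=(x,y)$ are also regarded as sets and functions of $z=(v,u)$.

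A \emph{distinguisher} is a measurable map $g:\mathcal X\times\mathcal L\to[0,1]$. Write $z\prec_g z'$ if $(g(v),u)$ precedes $(g(v'),u')$ lexicographically, and set
\[
R_g(z,z')=\one\{z\prec_g z'\},\qquad A(g)=\iint R_g(z,z')\,dP_0(z)\,dP_1(z').
\]
The AUC $A(g)$ is maximized by
\[
g^*(x,y)=\frac{\hat\eta_y(x)}{\eta_y(x)+\hat\eta_y(x)}\qquad(0/0=0),
\]
an increasing function of the likelihood ratio. We have $dP_1=2g^*dQ$ and $dP_0=2(1-g^*)dQ$. The separation is $\rho=A(g^*)-1/2$, and the \emph{regret} of $g$ is $r(g)=A(g^*)-A(g)$.

\subsection{Sample-split and cross-fit tests}

Partition the indices into fixed folds $\mathcal I_1,\dots,\mathcal I_K$ of size $m=n/K\ge2$. Define
\[
T_k(g)=\frac1{m^2}\sum_{i,j\in\mathcal I_k}R_g(Z_i,Z_j'),\qquad
\hat\sigma_k^2(g)=\frac1{m-1}\sum_{i\in\mathcal I_k}\big(\hat\phi(Z_i)+\hat\psi(Z_i')-2T_k(g)\big)^2,
\]
where $\hat\phi(z)=m^{-1}\sum_{j\in\mathcal I_k}R_g(z,Z_j')$ and $\hat\psi(z')=m^{-1}\sum_{j\in\mathcal I_k}R_g(Z_j,z')$.

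A \emph{learner} produces jointly measurable random distinguishers $\hat g_1,\dots,\hat g_K$. We require only that $\hat g_k$ be independent of $(W_i)_{i\in\mathcal I_k}$. Any algorithm run on the other folds qualifies, including randomized and asymmetric ones. With
\[
T=\frac1K\sum_{k=1}^K T_k(\hat g_k),\qquad \hat\sigma^2=\frac1K\sum_{k=1}^K\hat\sigma_k^2(\hat g_k),
\]
the cross-fit test of \citet{CL}, with their random tie-breaking, rejects when
\begin{equation}\label{eq:test}
\sqrt n\,(T-1/2-\delta)>z_{1-\alpha}\,\hat\sigma .
\end{equation}
Here $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and $\alpha\in(0,1/2)$ throughout. Their sample-split test is \eqref{eq:test} with $K=1$ and $n=n_2$, where $\hat g_1$ is trained on $n_1$ further observations. For a given distribution, $\Size_{n,K}$ denotes the supremum over all learners of the probability of \eqref{eq:test}.

\subsection{Ties in the likelihood ratio}

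Call a pair $(v,v')$ \emph{relevant} unless $v=v'$ or $g^*(v)=g^*(v')\in\{0,1\}$. A distinguisher cannot reorder a pair with $v=v'$, and pairs of the second kind have no mass under $P_0\otimes P_1$.

\begin{definition}
For $t\ge0$ and $b\ge1$, let
\[
\mu_t(v)=Q\{v':(v,v')\text{ is relevant},\ |g^*(v)-g^*(v')|\le t\},\qquad
\tau(b)=\Big\|\sup_{t\ge0}(\mu_t-bt)\Big\|_{L_2(Q)} .
\]
The distribution is \emph{tie-free} if $\mu_0=0$ $Q$-almost everywhere. Equivalently, no level set $\{g^*=c\}\subset\mathcal X\times\mathcal L$ with $0<c<1$ splits into two parts of positive probability.
\end{definition}

Since $\mu_t\le1$,
\begin{equation}\label{eq:tau}
\|\mu_0\|_{L_2(Q)}\le\tau(b)\le\|\mu_{1/b}\|_{L_2(Q)}.
\end{equation}
Thus $\tau(b)\to0$ as $b\to\infty$ exactly when the distribution is tie-free. If $g^*$ has a density bounded by $B$ under $Q$, then $\tau(2B)=0$.

Ties occur, for instance, when $\hat\eta=\eta$ on a region. They are exceptional in the following sense. Let $\mathcal X=\mathbb R^d$, let $\hat\eta$ be positive, and perturb it to $\hat\eta^\theta_y(x)\propto\hat\eta_y(x)\exp(\theta_y^\top(1,x))$. For $(x,y)\ne(x',y')$, the ratio $\hat\eta_y^\theta(x)/\hat\eta_{y'}^\theta(x')$ is a nonconstant analytic function of $\theta$, so its level sets are Lebesgue-null. By Fubini's theorem, for any $P_X$ and $\eta$, almost every $\theta$ gives a tie-free distribution.

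\subsection{A correction from the ROC curve}

A level set of $g^*$ corresponds to a straight segment of the optimal ROC curve. That curve is unknown. However, a false rejection essentially requires nearly optimal distinguishers, and then the held-out ROC curves approximate it. Algorithm~\ref{alg:roc} uses this fact.

Sort the $2m$ points $Z_i,Z_i'$, $i\in\mathcal I_k$, by $\prec_g$. Let $m\hat\Gamma_{k,g}(j/2m)$ be the number of $Z_i$ minus the number of $Z_i'$ among the lowest $j$, and interpolate linearly on $[0,1]$. This is the empirical ROC curve in rotated coordinates. Also define
\[
c_\alpha(\sigma,w)=\inf_{0<\gamma<\alpha}\Big\{z_{1-\alpha+\gamma}\,\sigma+w\sqrt{2K\log(1/\gamma)}\Big\}.
\]

\begin{algorithm}[h]
\caption{ROC-corrected cross-fit procedure}\label{alg:roc}
\begin{algorithmic}[1]
\State Compute $T$, $\hat\sigma$ and $\hat\Gamma=K^{-1}\sum_k\hat\Gamma_{k,\hat g_k}$. Set $e_m=(\log m)/\sqrt m$.
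\State Let $\hat w$ be the supremum of the lengths of intervals $I\subset[0,1]$ with
\[\inf_{\beta_0,\beta_1}\int_I|\hat\Gamma(q)-\beta_0-\beta_1q|\,dq\le e_m .\]
\State Reject if $\sqrt n\,(T-1/2-\delta)>\hat c$, where $\hat c=c_\alpha(\hat\sigma+4\hat w,\,4\hat w)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first state the main result and explain its ingredients. We then turn to sharpness and to the corrected test. All proofs are in Appendix~\ref{sec:proofs}. The disagreement of two distinguishers on nearly tied pairs is
\[
\kappa_t(g,g')=(Q\otimes Q)\big\{(z,z'):(v,v')\text{ is relevant},\ |g^*(v)-g^*(v')|\le t,\ R_g(z,z')\ne R_{g'}(z,z')\big\}.
\]

\begin{theorem}\label{thm:main}
Fix $\alpha,\delta\in(0,1/2)$. There is a constant $C$, depending only on $\alpha$ and $\delta$, such that the following hold whenever $\rho\le\delta$.
\begin{enumerate}
\item[(a)] For every learner, the sample-split test rejects with probability at most $\alpha+C(\log n_2)/\sqrt{n_2}$.
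\item[(b)] For all $n$ and $K$, the cross-fit test satisfies
\[
\Size_{n,K}\le\alpha+C\varepsilon\log(e/\varepsilon),\qquad
\varepsilon=1\wedge\inf_{b\ge1}\Big\{\sqrt K\,\tau(b)+\frac{bK}{\sqrt n}\Big\}.
\]
In particular, $\Size_{n,K}\le\alpha+o(1)$ for every tie-free distribution and fixed $K$. If $g^*$ has a density bounded by $B$ under $Q$, then $\varepsilon\le2BK/\sqrt n$, so the same conclusion holds for all $K=o(\sqrt n)$.
\item[(c)] Fix $K$, and let the distribution vary with $n$, with or without ties. Suppose that the $\hat g_k$ have a common law, and let $\hat g,\tilde g$ be independent draws from it. If $\E\kappa_{t_n}(\hat g,\tilde g)\to0$ for some $t_n$ with $\sqrt n\,t_n\to\infty$, then the cross-fit test rejects with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Part (b) is the main statement. Its constant does not depend on the learner, the feature space or the number of labels. Part (a) removes Assumption 1 of \citet{CL}.

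Part (c) contains their cross-fit result for fixed $K$. Indeed, their stability condition and the Efron--Stein inequality give $\E\|\hat g-\tilde g\|_{L_2(Q)}^2=O((\log n)^{-2\beta})$. If the fitted scores have densities bounded by $B'$, as they assume, then for every $s>0$,
\[
\E\kappa_1(\hat g,\tilde g)\le4B's+2s^{-2}\,\E\|\hat g-\tilde g\|^2_{L_2(Q)} .
\]
Hence (c) applies with $t_n=1$, and their variance condition is not needed.

\subsection{Regret in Place of Stability}

Define the projections $\phi_g(z)=\int R_g(z,\cdot)\,dP_1$ and $\psi_g(z')=\int R_g(\cdot,z')\,dP_0$, and put
\[
h_g(W)=\phi_g(Z)+\psi_g(Z')-2A(g),\qquad \sigma(g)=\|h_g\|,
\]
where $\|\cdot\|$ is the $L_2$ norm under the law of $W$. The influence function $h_g$ has mean zero, and $|h_g|\le2$. The first ingredient says that moving it away from $h_{g^*}$ costs regret.

\begin{proposition}\label{prop:regret}
For all distinguishers $g,g'$, all $b\ge1$ and all $t>0$,
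\begin{align}
\|h_g-h_{g^*}\|&\le4\tau(b)+4\sqrt{b\,r(g)},\label{eq:reg1}\\
\|h_g-h_{g'}\|^2&\le16\,\kappa_t(g,g')+8\big(r(g)+r(g')\big)/t.\label{eq:reg2}
\end{align}
\end{proposition}

The second ingredient converts such an inequality into a bound on the level.

\begin{proposition}\label{prop:level}
Let $\delta\in(0,1/2)$, $\rho\le\delta$ and $K\ge1$. Suppose that for a deterministic distinguisher $g_0$ and constants $\tau_0\ge0$, $b\ge1$,
\[
\|h_{\hat g_k}-h_{g_0}\|\le\tau_0+\sqrt{b\,r(\hat g_k)}\quad\text{almost surely, for every }k.
\]
Then \eqref{eq:test} has probability at most $\alpha+C\varepsilon\log(e/\varepsilon)$, where $\varepsilon=1\wedge(\sqrt K\tau_0+bK/\sqrt n)$ and $C=C(\alpha,\delta)$.
\end{proposition}

To see the mechanism, take $\tau_0=0$. A fit with regret $r$ lowers the mean of its fold statistic by $r$ and adds noise of order $\sqrt{br/m}$. The net gain is at most of order $b/m$, whatever $r$ is. This bound holds fold by fold, so it survives averaging under any dependence between folds. It is negligible against $n^{-1/2}$ when $bK\ll\sqrt n$. The statistic itself need not be asymptotically normal.

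\subsection{A Lower Bound on the Variance}

No variance assumption appears above because nearly optimal distinguishers are automatically non-degenerate, even though $Z$ and $Z'$ share their feature.

\begin{proposition}\label{prop:var}
For $\delta\in(0,1/2)$ there are $r_0,\sigma_0>0$, depending only on $\delta$, such that $\sigma(g)\ge\sigma_0$ whenever $\delta/2\le\rho\le\delta$ and $r(g)\le r_0$.
\end{proposition}

\subsection{Sharpness}

Call a distribution \emph{non-degenerate} if $\P(Y\ne Y'\mid X)>0$ almost surely. This holds whenever $\hat\eta$ never assigns probability one to a label.

\begin{theorem}\label{thm:sharp}
In (a) and (b), fix a non-degenerate distribution that is not tie-free, and let $\delta=\rho$.
\begin{enumerate}
\item[(a)] For every fixed $K\ge2$, $\liminf_n\Size_{n,K}>\alpha$.
\item[(b)] If $K\to\infty$ and $n/K\to\infty$, then $\Size_{n,K}\to1$.
\item[(c)] For every $\gamma\in(0,1)$ there is a distribution with $M=2$ and $\delta=\rho\in(0,1/2)$, such that $g^*$ has a bounded density and $\liminf_n\Size_{n,K}\ge1-\gamma$ whenever $K/\sqrt n\to\infty$ and $n/K\to\infty$.
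\end{enumerate}
All three statements remain true if the learner must be a deterministic symmetric function of the training triplets $(X_i,Y_i,Y_i')$ with only two possible outputs.
\end{theorem}

When $\rho=\delta\in(0,1/2)$ and $K$ is fixed, the learner $\hat g_k=g^*$ has limiting rejection probability $\alpha$, by Proposition~\ref{prop:var} and Lemma~\ref{lem:fold}. So for a non-degenerate distribution on the boundary of the null and any fixed $K\ge2$,
\[
\Size_{n,K}\to\alpha\quad\Longleftrightarrow\quad\text{the distribution is tie-free.}
\]

\subsection{Uniform Validity and Power}

Let $F_g(z)=Q\{z':z'\prec_g z\}$, which is uniform on $[0,1]$ under $Q$. The population version of $\hat\Gamma_{k,g}$ is
\[
\Gamma_g(q)=P_0(F_g\le q)-P_1(F_g\le q).
\]

\begin{theorem}\label{thm:roc}
Fix $K$ and $\delta\in[0,1/2)$.
\begin{enumerate}
\item[(a)] The supremum of the rejection probability of Algorithm~\ref{alg:roc}, over all distributions with $\rho\le\delta$ and all learners, is at most $\alpha+o(1)$.
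\item[(b)] Always $0\le\hat c-z_{1-\alpha}\hat\sigma\le C(\alpha,K)\,\hat w\sqrt{\log(e/\hat w)}$. Moreover, under null or alternative, $\hat w\to0$ in probability if $K^{-1}\sum_k\Gamma_{\hat g_k}$ converges in distribution in $C[0,1]$ to a curve that is almost surely affine on no interval.
\end{enumerate}
\end{theorem}

The correction therefore lowers the largest rejected tolerance by $O(n^{-1/2})$ in all cases. Under the condition in (b) it lowers it by $o_p(n^{-1/2})$, so there is no first-order loss. That condition concerns only the ROC curves. The fitted rankings themselves need not converge.

\section{Discussion}

Whether the cross-fit test is safe for every learner is decided by ties in the likelihood ratio, and the held-out ROC curves suffice to guard against them. These results concern one-sided inference on $\rho$. They do not give confidence intervals for the AUC of the fitted distinguishers.

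The constants in Theorem~\ref{thm:main} are not optimized, and they deteriorate as $\delta$ approaches $0$ or $1/2$. The length $\hat w$ decays slowly, so Algorithm~\ref{alg:roc} may be conservative at moderate sample sizes. We have not studied it numerically. The learners in Theorem~\ref{thm:sharp} are tailored to the distribution. We do not know the exact worst-case level under ties for fixed $K$, or whether the logarithm in Theorem~\ref{thm:main}(b) is needed.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\Eh_k$ for the average over fold $k$ and $\Eh$ for the average over all observations. Put $r_k=r(\hat g_k)$, $\bar r=K^{-1}\sum_kr_k$ and $\Gamma_*=\Gamma_{g^*}$. The constant $C$ depends at most on $(\alpha,\delta)$ and may change between occurrences. Note that $\hat\sigma^2\le8$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:id}
For every distinguisher $g$:
\begin{enumerate}
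\item[(i)] $r(g)=2\iint|g^*(v)-g^*(v')|\,\one\{R_g(z,z')\ne R_{g^*}(z,z')\}\,dQ(z)\,dQ(z')$.
\item[(ii)] $\Gamma_g$ is $2$-Lipschitz, $\int_0^1\Gamma_g=A(g)-1/2$, and $\phi_g(z)+\psi_g(z)=1+\Gamma_g(F_g(z))$.
\item[(iii)] $\Gamma_g\le\Gamma_*$, and $\Gamma_*(q)=\int_0^q(2-4g^*_{(s)})\,ds$, where $g^*_{(s)}$ is the $s$-quantile of $g^*$ under $Q$. In particular, $\Gamma_*$ is concave and vanishes at $0$ and $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel $2R_g-1$ is antisymmetric almost everywhere. Hence
\begin{align*}
A(g)-\tfrac12&=2\iint(1-g^*(v))\,g^*(v')\,(2R_g-1)\,dQ\,dQ\\
&=\iint\big(g^*(v')-g^*(v)\big)(2R_g-1)\,dQ\,dQ=4\int g^*F_g\,dQ-1 .
\end{align*}
Subtracting the second expression for $g$ from that for $g^*$ gives (i). Next, $\Gamma_g(q)=\int_{\{F_g\le q\}}(2-4g^*)\,dQ$. This is $2$-Lipschitz, and its integral is $\int(2-4g^*)(1-F_g)\,dQ=4\int g^*F_g\,dQ-1$. The set $\{z':z'\prec_g z\}$ is contained in $\{F_g\le F_g(z)\}$ and has the same $Q$-measure, which gives the last identity in (ii). Finally, among sets of $Q$-measure $q$, the integral of $g^*$ is smallest on $\{F_{g^*}\le q\}$, where it equals $\int_0^qg^*_{(s)}ds$. This proves (iii).
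\end{proof}

\begin{lemma}\label{lem:fold}
There is a universal constant $C_0$ such that, for each deterministic $g$ and each $k$,
\[
|T_k(g)-A(g)-\Eh_kh_g|\le\frac{\xi}{m},\qquad
|\hat\sigma_k^2(g)-\sigma^2(g)|\le\frac{\xi}{\sqrt m},\qquad
\|\hat\Gamma_{k,g}-\Gamma_g\|_\infty\le\frac{\xi}{\sqrt m},
\]
for a random variable $\xi\ge0$ with $\E e^{\xi/C_0}\le2$.
\end{lemma}

\begin{proof}
It suffices to give a universal exponential tail bound for each of the three rescaled errors. The first error is $m^{-2}\sum_{i,j\in\mathcal I_k}H(W_i,W_j)$, where
\[
H(W_i,W_j)=R_g(Z_i,Z_j')-\phi_g(Z_i)-\psi_g(Z_j')+A(g).
\]
We have $|H|\le2$, so the diagonal contributes at most $2/m$. Also $H$ integrates to zero in each argument. For such a kernel, \citet[Proposition 2.3]{AG} gives $\P(|m^{-1}\sum_{i\ne j}H(W_i,W_j)|>t)\le c_1e^{-c_2t}$ with universal $c_1,c_2>0$.

Let $\Delta$ be the larger of the Kolmogorov distances between the empirical and true distribution functions of $F_g(Z_i)$ and of $F_g(Z_i')$, $i\in\mathcal I_k$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\P(\sqrt m\Delta>t)\le4e^{-2t^2}$. Both true distribution functions are continuous and $F_g$ is nondecreasing for $\prec_g$. Hence $|\hat\phi-\phi_g|\le\Delta$ and $|\hat\psi-\psi_g|\le\Delta$. Since $\psi_g$ is a monotone $[0,1]$-valued function of $F_g$, also $|T_k(g)-A(g)|\le2\Delta$. Thus $\hat\phi(Z_i)+\hat\psi(Z_i')-2T_k(g)$ is within $6\Delta$ of $h_g(W_i)$, and
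\[
|\hat\sigma_k^2(g)-\sigma^2(g)|\le\frac4{m-1}+24\Delta+|\Eh_kh_g^2-\E h_g^2| .
\]
Hoeffding's inequality controls the last term.

Finally, let $q_j$ be the value of $F_g$ at the $j$th sorted point. The fractions of the two samples among the lowest $j$ points are within $\Delta$ of $P_0(F_g\le q_j)$ and $P_1(F_g\le q_j)$. So $|j/2m-q_j|\le\Delta$ and $|\hat\Gamma_{k,g}(j/2m)-\Gamma_g(q_j)|\le2\Delta$. Both curves are $2$-Lipschitz, whence $\|\hat\Gamma_{k,g}-\Gamma_g\|_\infty\le4\Delta+1/m$.
\end{proof}

We apply Lemma~\ref{lem:fold} conditionally on $\hat g_k$ and call the resulting variable $\xi_k$. In particular $\E|T_k(\hat g_k)-A(\hat g_k)|\le C/\sqrt m$. Since
\begin{equation}\label{eq:decomp}
T-\tfrac12-\delta=\frac1K\sum_k\big(T_k(\hat g_k)-A(\hat g_k)\big)-\bar r-(\delta-\rho),
\end{equation}
Markov's inequality gives, for every $x>0$,
\begin{equation}\label{eq:crude}
\P\big(T>\tfrac12+\delta,\ \ \delta-\rho+\bar r\ge x\big)\le\frac{C}{x\sqrt m}.
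\end{equation}
Both \eqref{eq:test} and Algorithm~\ref{alg:roc} reject only if $T>1/2+\delta$.

\subsection{Regret and Variance}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Let $d(z)=Q\{z':(v,v')\text{ is relevant},\ R_g(z,z')\ne R_{g'}(z,z')\}$. If $v=v'$ then $R_g=R_{g'}$. Under $P_0\otimes P_1$, almost every pair with $v\ne v'$ is relevant. Since $P_0,P_1\le2Q$, it follows that $|\phi_g-\phi_{g'}|\le2d$ $P_0$-almost everywhere and $|\psi_g-\psi_{g'}|\le2d$ $P_1$-almost everywhere. Bounding a variance by a second moment,
\begin{equation}\label{eq:hd}
\|h_g-h_{g'}\|^2\le8\int d^2\,dP_0+8\int d^2\,dP_1=16\int d^2\,dQ .
\end{equation}
Where $R_g\ne R_{g'}$, one of them differs from $R_{g^*}$. Lemma~\ref{lem:id}(i) therefore gives $\int d\,dQ\le\kappa_t(g,g')+(r(g)+r(g'))/(2t)$. As $d\le1$, this proves \eqref{eq:reg2}.

Now take $g'=g^*$, and let $a(v)=\sup_{t\ge0}(\mu_t(v)-bt)$. For every $z$,
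\[
\int|g^*(v)-g^*(v')|\,\one\{R_g\ne R_{g^*}\}\,dQ(z')\ge\int_0^\infty\big(d(z)-\mu_t(v)\big)_+dt\ge\frac{(d(z)-a(v))_+^2}{2b}.
\]
Integrating over $z$ gives $\int(d-a)_+^2\,dQ\le b\,r(g)$. Hence $\|d\|_{L_2(Q)}\le\tau(b)+\sqrt{b\,r(g)}$, and \eqref{eq:hd} yields \eqref{eq:reg1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
By Lemma~\ref{lem:id}, $\Gamma_*$ is concave and nonnegative with integral $\rho$. The total variation distance between $P_0$ and $P_1$ is thus $\max\Gamma_*\le2\rho\le2\delta$. Given $X$, the law of $(Y,Y')$ dominates the symmetric measure $(\eta\wedge\hat\eta)\otimes(\eta\wedge\hat\eta)$. By symmetry and Jensen's inequality,
\[
\P(Z'\prec_gZ)\ge\tfrac12\,\E\Big(\sum_y\eta_y(X)\wedge\hat\eta_y(X)\Big)^2\ge\tfrac12(1-2\delta)^2=:\pi_0 .
\]
On this event $\psi_g(Z')\le\psi_g(Z)$, so Lemma~\ref{lem:id} gives
\[
h_g(W)\le\Gamma_*(F_g(Z))-2\rho+2r(g).
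\]
Let $t=2\rho/(1+\pi_0/4)$, and let $\lambda$ be the length of the interval $\{\Gamma_*\ge t\}$. If this interval is nonempty, the region under $\Gamma_*$ contains a trapezoid of area $t(1+\lambda)/2$. Hence $\lambda\le\pi_0/4$, and $\P(\Gamma_*(F_g(Z))\ge t)\le2\lambda\le\pi_0/2$.

Since $\rho\ge\delta/2$ and $\pi_0\le1/2$, we have $2\rho-t\ge2\delta\pi_0/9$. Take $r_0=\delta\pi_0/18$. Then $h_g(W)\le-\delta\pi_0/9$ with probability at least $\pi_0/2$, so we may take $\sigma_0=(\delta\pi_0/9)\sqrt{\pi_0/2}$.
\end{proof}

\subsection{Validity of the Unmodified Tests}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
By enlarging $C$, we may assume $\varepsilon<1\wedge(\sigma_0/4)$. Then $\tau_0$, $b/\sqrt m$ and $\sqrt n/m$ are all at most $\varepsilon$. Put $\sigma=\sigma(g_0)$ and $f_k=h_{\hat g_k}-h_{g_0}$.

\smallskip\noindent\textbf{Step 1: reduction to $\sigma\ge\sigma_0/2$.}
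If $\rho<\delta/2$, then \eqref{eq:crude} bounds the rejection probability by $C\varepsilon$. Suppose that $\rho\ge\delta/2$ and $\sigma<\sigma_0/2$. By Proposition~\ref{prop:var}, each $k$ has either $r_k>r_0$ or $\|f_k\|\ge\sigma_0/2$. In the second case $\sqrt{br_k}\ge\sigma_0/4$. So $\bar r\ge1/(Cb)$, and \eqref{eq:crude} gives the bound $Cb/\sqrt m\le C\varepsilon$. Assume from now on that $\sigma\ge\sigma_0/2$.

\smallskip\noindent\textbf{Step 2: comparison with an iid sum.}
By \eqref{eq:decomp} and Lemma~\ref{lem:fold},
\begin{equation}\label{eq:compare}
\sqrt n\,(T-\tfrac12-\delta)\le\sqrt n\,\Eh h_{g_0}+\frac1K\sum_k\sqrt n\,\big(\Eh_kf_k-r_k+\xi_k/m\big).
\end{equation}
Also $\sigma^2-\sigma^2(\hat g_k)\le4\|f_k\|$ and $\sigma-\hat\sigma\le(\sigma^2-\hat\sigma^2)_+/\sigma$. Therefore
\[
z_{1-\alpha}(\sigma-\hat\sigma)\le\frac CK\sum_k\Big(\tau_0+\sqrt{br_k}+\frac{\xi_k}{\sqrt m}\Big)\le\frac1K\sum_k\Big(\tfrac12\sqrt n\,r_k+C\varepsilon(1+\xi_k)\Big),
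\]
where we used $C\sqrt{br_k}\le\sqrt n\,r_k/2+C^2b/(2\sqrt n)$. With $L_k=\sqrt n(\Eh_kf_k-r_k/2)$, rejection implies
\[
\sqrt n\,\Eh h_{g_0}>z_{1-\alpha}\sigma-\varepsilon\,\Xi,\qquad
\Xi=\frac1K\sum_k\Big(\frac{L_k}{\varepsilon}+C(1+\xi_k)\Big).
\]

\smallskip\noindent\textbf{Step 3: the upper tail of $\Xi$.}
Let $\theta=\sqrt n/(4m\varepsilon)$, so that $\theta\le1/(4b)$ and $|\theta f_k|\le1$. Use $e^x\le1+x+x^2$ for $|x|\le1$, together with $\|f_k\|^2\le2\tau_0^2+2br_k$. This gives
\[
\log\E\big[e^{L_k/(4\varepsilon)}\mid\hat g_k\big]\le m\theta^2\|f_k\|^2-\frac{m\theta r_k}2\le2m\theta^2\tau_0^2=\frac{K\tau_0^2}{8\varepsilon^2}\le\frac18 .
\]
Apply the Cauchy--Schwarz inequality within each fold, and convexity of the exponential across folds. We obtain $\E e^{\Xi/C}\le C$, with no condition on the dependence between folds. Hence $\P(\Xi>C\log(e/\varepsilon))\le C\varepsilon$. Since $|h_{g_0}|\le2$ and $\sigma\ge\sigma_0/2$, the Berry--Esseen theorem bounds the rejection probability by
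\[
1-\Phi\big(z_{1-\alpha}-C\varepsilon\log(e/\varepsilon)\big)+\frac C{\sqrt n}+C\varepsilon\le\alpha+C\varepsilon\log(e/\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), condition on $\hat g_1$ and apply Proposition~\ref{prop:level} with $K=1$, $g_0=\hat g_1$, $\tau_0=0$ and $b=1$.

For (b), inequality \eqref{eq:reg1} shows that every learner satisfies the hypothesis of Proposition~\ref{prop:level} with $g_0=g^*$ and constants $4\tau(b)$ and $16b$. Take the infimum over $b$. The numerical factors are absorbed into $C$ because $x\log(e/x)$ is increasing and concave on $[0,1]$.

For (c), choose $x_n=o(t_n)$ with $\sqrt n\,x_n\to\infty$. By \eqref{eq:crude}, the probability of rejecting while $\max_kr_k>x_n$ tends to zero. It thus suffices to treat subsequences along which $\P(r(\tilde g)\le x_n)$ is bounded away from zero. Fubini's theorem then gives deterministic $g_0=g_{0,n}$ with $r(g_0)\le x_n$ and $\E\kappa_{t_n}(\hat g,g_0)\to0$. By \eqref{eq:reg2}, there is a sequence $\tau_{0,n}\to0$ such that
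\[
\P\big(r(\hat g)\le x_n,\ \|h_{\hat g}-h_{g_0}\|>\tau_{0,n}\big)\to0 .
\]
Replace $\hat g_k$ by $g_0$ whenever $\|h_{\hat g_k}-h_{g_0}\|>\tau_{0,n}$. This defines a learner whose rejection probability is at least the original one minus $o(1)$. Proposition~\ref{prop:level} with $b=1$ bounds it by $\alpha+o(1)$.
\end{proof}

\subsection{Sharpness}

All parts of Theorem~\ref{thm:sharp} use one construction. Let $G=\{c_1\le g^*\le c_2\}$ be the disjoint union of $G_1,G_2\subset\mathcal X\times\mathcal L$. Put $p_j=P_0(G_j)$, and suppose that $P_1(G_j)=\ell p_j$ for a common $\ell$. Define
\[
g_+=\tfrac12\big(g^*+\one\{g^*>c_2\}+\one_{G_2}\big),\qquad
g_-=\tfrac12\big(g^*+\one\{g^*>c_2\}+\one_{G_1}\big).
\]
These rank as $g^*$ does, except that $g_+$ puts $G_1$ below $G_2$ and $g_-$ does the reverse. Thus
\begin{equation}\label{eq:swap}
R_{g_+}-R_{g_-}=\one_{G_1}(v)\one_{G_2}(v')-\one_{G_2}(v)\one_{G_1}(v').
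\end{equation}
By \eqref{eq:swap} and Lemma~\ref{lem:id}(i), $r(g_+)=r(g_-)\le2(c_2-c_1)Q(G)^2$, and
\[
f:=h_{g_+}-h_{g_-}=\ell f_0(V)-f_0(V'),\qquad f_0=p_2\one_{G_1}-p_1\one_{G_2}.
\]
When $s=\|f\|>0$, set $S_k=\sqrt m\,\Eh_kf/s$ and $S_{-k}=\sum_{l\ne k}S_l$. Our learners choose between $g_+$ and $g_-$ according to $S_{-k}$, which is a symmetric function of the training triplets.

In (a) and (b), take a level set $G=\{g^*=c\}$ with $0<c<1$ that splits into parts of positive probability. Then $\ell=c/(1-c)$ and $r(g_\pm)=0$. By shrinking $G_1$, we may assume that it involves only one label $y_0$. If $(x,y_0)\in G_1$, then $f_0(x,y_0)>0\ge f_0(x,y)$ for all $y\ne y_0$, and $\eta_{y_0}(x),\hat\eta_{y_0}(x)$ are both positive. For almost every such $x$, non-degeneracy says that they are not both one. So $\Var(f\mid X=x)>0$, and $s>0$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Write $h_{g_\pm}=h_\perp+a_\pm f/s$ with $h_\perp$ orthogonal to $f$, so that $a_+-a_-=s$. We have $\nu:=\|h_\perp\|>0$, because on $\{V\in G_1\}$ the function $h_{g_+}$ has slope $-P_1(G_1)$ in $U$, while $f$ does not involve $U$. Rename $a_\pm$ as $a,a'$ with $|a|\ge|a'|$, and change the sign of $f$ if needed so that $a>0$. Then either $|a'|<a$ or $a'=-a$. The learner outputs the distinguisher with coefficient $a'$ if $S_{-k}\in J=[x,x+p]$, and the other one otherwise.

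By the central limit theorem, the variables $S_k$ and $\sqrt m\,\Eh_kh_\perp/\nu$ converge jointly to independent standard normals. For the rest of this proof, $S_k$ denotes the limit. Apply Lemma~\ref{lem:fold} to $g_+$ and $g_-$, and integrate out the $h_\perp$ components. The rejection probability converges to $\E H_{\{k:S_{-k}\in J\}}$, where for $\mathcal A\subset\{1,\dots,K\}$,
\[
H_{\mathcal A}=\Phi\left(\frac{a\sum_{k\notin\mathcal A}S_k+a'\sum_{k\in\mathcal A}S_k-t_{|\mathcal A|}}{\sqrt K\,\nu}\right),\qquad
t_j=z_{1-\alpha}\sqrt{K\nu^2+(K-j)a^2+ja'^2}.
\]
Let $\Delta_{\mathcal B}=\sum_{\mathcal A\subset\mathcal B}(-1)^{|\mathcal B\setminus\mathcal A|}H_{\mathcal A}$. Since $\E H_\emptyset=\alpha$, M\"obius inversion expresses the limit as
\[
\alpha+\sum_{\mathcal B\ne\emptyset}\E\big[\Delta_{\mathcal B}\,\one\{S_{-k}\in J\text{ for all }k\in\mathcal B\}\big].
\]
For $K\ge2$, the Gaussian vector $(S_{-k})_k$ is nonsingular. As $p\downarrow0$, the term for $\mathcal B$ divided by $p^{|\mathcal B|}$ therefore converges to a positive multiple of $\E[\Delta_{\mathcal B}\mid S_{-k}=x,\ k\in\mathcal B]$. It remains to choose $x$ so that the leading terms are positive.

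If $|a'|<a$, then for large $x$,
\[
\E[\Delta_{\{k\}}\mid S_{-k}=x]=\Phi\Big(\frac{ax-t_1}{\sqrt{K\nu^2+a'^2}}\Big)-\Phi\Big(\frac{ax-t_0}{\sqrt{K\nu^2+a^2}}\Big)>0 .
\]

If $a'=-a$, the singleton terms vanish for every $p$, because $S_k$ is symmetric and independent of $S_{-k}$. We examine pairs. Put $H(t)=\Phi(\lambda t-\zeta)$ with $\lambda=a/(\sqrt K\nu)>0$ and $\zeta=t_0/(\sqrt K\nu)>0$. Given $S_{-1}=S_{-2}=x$, we have
\[
S_1=S_2=S\sim\mathcal N(x/j,\,\omega),\qquad j=2K-3,\quad\omega=(K-2)/j,
\]
and $\Delta_{\{1,2\}}=H(x+S)-2H(x-S)+H(x-3S)$. Its conditional mean is at least
\[
\Phi\Big(\frac{\lambda(1-3/j)x-\zeta}{\sqrt{1+9\lambda^2\omega}}\Big)-2\,\Phi\Big(\frac{\lambda(1-1/j)x-\zeta}{\sqrt{1+\lambda^2\omega}}\Big).
\]
Let $x\to-\infty$. For $K=2$, this tends to $1-2\Phi(-\zeta)>0$. For $K\ge3$, the coefficient of $x$ in the first term is nonnegative and strictly smaller than that in the second, so the difference is eventually positive. In every case, a suitable $x$ and a small $p$ give a limit above $\alpha$.
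\end{proof}

\begin{lemma}\label{lem:saw}
For each $\gamma\in(0,1)$ there is $c_\gamma\in(0,1)$ with the following property. Let $K\to\infty$ with $n$. For each $n$, let $S_1,\dots,S_K$ be iid with mean zero and variance one, and suppose that $S_1$ converges in law to $\mathcal N(0,1)$. Then there are deterministic functions $\chi_n:\mathbb R\to\{-1,1\}$ such that
\[
\liminf_n\P\Big(\frac1K\sum_k\chi_n(S_{-k})S_k\ge c_\gamma\Big)\ge1-\gamma .
\]
\end{lemma}

\begin{proof}
Let $N$ be standard normal, and write $\bar\chi(x)=\E[\chi(x-N)N]$ for bounded $\chi$. Let $\chi_0$ have period $2\Lambda$, with $\chi_0(t)=-t/\Lambda$ on $[-\Lambda,\Lambda)$. If $|x|\le(1-\gamma)\Lambda$, then
\[
|\bar\chi_0(x)-1/\Lambda|\le\E\big[(2+|N|/\Lambda)\,|N|\,\one\{|N|\ge\gamma\Lambda\}\big].
\]
Fix $\Lambda\ge1$ so large that this is at most $1/(4\Lambda)$.

Cut the period into short cells. On each cell, replace $\chi_0$ by a $\pm1$-valued function with at most one jump and the same integral, and call the periodic result $\chi$. The primitive of $\chi-\chi_0$ tends to zero uniformly as the cells shrink. Integration by parts then gives $\bar\chi\to\bar\chi_0$ uniformly. So we can fix $\chi$ with $\bar\chi\ge1/(2\Lambda)$ on
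\[
\mathcal J=[-(1-\gamma)\Lambda,(1-\gamma)\Lambda]+2\Lambda\mathbb Z .
\]

The empirical distribution function of the $S_k$ converges uniformly to $\Phi$ in probability. For fixed $R$, the functions $t\mapsto\chi(x-t)\,t\,\one\{|t|\le R\}$ have total variation bounded uniformly in $x$. Also $\E|S_1|\one\{|S_1|>R\}\le1/R$, and likewise for $N$. Consequently
\[
\sup_x\Big|\frac1K\sum_k\chi(x-S_k)S_k-\bar\chi(x)\Big|\to0\quad\text{in probability.}
\]
Averaging over shifts in $[0,2\Lambda]$ gives a deterministic $t_n$ with $\P(t_n+\sum_kS_k\in\mathcal J)\ge1-\gamma$. Take $\chi_n=\chi(t_n+\cdot)$ and $c_\gamma=1/(3\Lambda)$, and evaluate the last display at $x=t_n+\sum_kS_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b) and (c)]
Suppose that Lemma~\ref{lem:saw} applies to the $S_k$ of the construction. Let $\hat g_k$ be $g_+$ or $g_-$ according to the sign of $\chi_n(S_{-k})$. Then
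\[
T=\frac1{2K}\sum_k\big(T_k(g_+)+T_k(g_-)\big)+\frac1{2K}\sum_k\chi_n(S_{-k})\big(T_k(g_+)-T_k(g_-)\big).
\]
The first term is an average of $K$ iid variables with mean at least $A(g_+)-1/m$ and variance $O(1/m)$. By \eqref{eq:swap}, $T_k(g_+)-T_k(g_-)$ equals $sS_k/\sqrt m$ plus a difference of two products of centered empirical frequencies. By the Cauchy--Schwarz inequality, these products have expected absolute value $O(Q(G)/m)$. Hence, on an event of probability at least $1-\gamma-o(1)$,
\begin{equation}\label{eq:gain}
T-\tfrac12-\rho\ge\frac{c_\gamma s}{2\sqrt m}-r(g_+)-\frac1m-O_p\Big(\frac{Q(G)}m+\frac1{\sqrt n}\Big).
\end{equation}

In (b), $f$ is fixed and $m\to\infty$, so the lemma applies. Also $r(g_+)=0$. After multiplication by $\sqrt n$, the right side of \eqref{eq:gain} is $\sqrt K(c_\gamma s/2-o_p(1))$, which diverges. Since $\hat\sigma$ is bounded and $\gamma$ is arbitrary, (b) follows.

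For (c), let $\lambda=54/c_\gamma$ and $\theta=\lambda^{-2}$. Let $X$ be uniform on $[0,1]\times\{1,2\}$, and set
\[
\eta_1(x)=\tfrac23+\theta x_1,\qquad\hat\eta_1(x)=\tfrac13-\theta x_1 .
\]
Then $g^*(x,y)=\hat\eta_y(x)$ has density at most $1/(2\theta)$ under $Q$, and $0<\rho<1/2$. For large $m$, put $q=(\lambda^2/m)^{1/3}$, and take
\[
G=\{y=1,\ x_1\le q\}=\{\tfrac13-\theta q\le g^*\le\tfrac13\},\qquad G_j=G\cap\{x_2=j\}.
\]
By symmetry, the construction applies with $p_1=p_2\in[q/3,q/2]$ and $\ell\le1$. We have $Q(G)=q/2$, so $r(g_+)\le\theta q^3/2=1/(2m)$. Moreover $|f|\le q$, and
\[
s^2\ge\E\Var\big(f_0(V')\mid X\big)\ge\frac{q^2}9\cdot q\cdot\frac5{36}\ge\frac{q^3}{81}.
\]
Thus $|f|/(s\sqrt m)\le9/\sqrt{qm}\to0$, so $S_1$ is asymptotically normal by Lindeberg's theorem and the lemma applies. Also $c_\gamma s/(2\sqrt m)\ge c_\gamma\lambda/(18m)=3/m$. Since $\sqrt n/m=K/\sqrt n\to\infty$, the right side of \eqref{eq:gain} is at least $(3/2-o_p(1))/m$. This diverges after multiplication by $\sqrt n$, which proves (c).
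\end{proof}

\subsection{Uniform Validity and Power}

\begin{proof}[Proof of Theorem~\ref{thm:roc}]
For (a), consider any sequence of null distributions and learners. It suffices to bound the limiting rejection probability along a further subsequence of any subsequence. By \eqref{eq:crude}, we may assume $\rho\ge\delta/2$. Put $w_n=\sup_cQ(|g^*-c|\le e_m/2)$. We may also assume that $w_n\to w$ and $\sigma(g^*)\to\sigma$. If $\delta>0$, then $\sigma>0$ by Proposition~\ref{prop:var}. If $\delta=0$, then $h_{g^*}=U'-U$ and $\sigma^2=1/6$.

Let $x_m=\sqrt{(\log m)/m}$ and $\mathcal E=\{\max_kr_k\le x_m\}$. By \eqref{eq:crude}, rejection outside $\mathcal E$ has probability $o(1)$.

\smallskip\noindent\textbf{Step 1: $\hat w$ detects near ties.}
By Lemma~\ref{lem:id}, $\int_0^1|\Gamma_*-\Gamma_g|=r(g)$. Together with Lemma~\ref{lem:fold}, this shows that on $\mathcal E$, outside an event of probability $o(1)$,
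\[
\int_0^1|\hat\Gamma-\Gamma_*|\le x_m+\frac1K\sum_k\frac{\xi_k}{\sqrt m}\le\frac{e_m}2 .
\]
For any $c$, Lemma~\ref{lem:id}(iii) gives an interval $I$ of length $Q(|g^*-c|\le e_m/2)$ on which $|\Gamma_*'-(2-4c)|\le2e_m$ almost everywhere. The line of slope $2-4c$ that meets $\Gamma_*$ at the midpoint of $I$ is within $2e_m|I|^2/4\le e_m/2$ of $\Gamma_*$ in $L_1(I)$. The display therefore implies $\hat w\ge w_n$.

\smallskip\noindent\textbf{Step 2: the cutoff.}
Let $f_k=(h_{\hat g_k}-h_{g^*})\one\{r_k\le x_m\}$. By \eqref{eq:tau} and \eqref{eq:reg1} with $b=2/e_m$,
\[
\|f_k\|\le4w_n+4\sqrt{2x_m/e_m}=4w+o(1).
\]
On $\mathcal E$, Lemma~\ref{lem:fold} and Step 1 now give $\hat\sigma+4\hat w\ge\sigma-o_p(1)$. The function $c_\alpha$ is nondecreasing in each argument and positively homogeneous. Hence $\hat c\ge c_\alpha(\sigma,4w)-o_p(1)$ on $\mathcal E$.

\smallskip\noindent\textbf{Step 3: the statistic.}
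As in \eqref{eq:compare}, on $\mathcal E$,
\[
\sqrt n\,(T-\tfrac12-\delta)\le\sqrt n\,\Eh h_{g^*}+\Xi+o_p(1),\qquad\Xi=\frac1K\sum_k\sqrt n\,\Eh_kf_k .
\]
Fix $\lambda>0$. Since $|f_k|\le4$, a Taylor expansion gives
\[
\log\E\big[e^{\lambda\sqrt n\,\Eh_kf_k}\mid\hat g_k\big]\le\tfrac12\lambda^2K\|f_k\|^2+O(m^{-1/2}).
\]
By convexity, $\limsup\E e^{\lambda\Xi}\le\exp(\lambda^2K(4w)^2/2)$. Chernoff's bound gives, for all $\gamma\in(0,\alpha)$ and $\epsilon>0$,
\[
\limsup_n\P\big(\Xi>4w\sqrt{2K\log(1/\gamma)}+\epsilon\big)\le\gamma .
\]
Choose $\gamma$ attaining $c_\alpha(\sigma,4w)$ to within $\epsilon$. Since $\sqrt n\,\Eh h_{g^*}$ converges in law to $\mathcal N(0,\sigma^2)$, the upper limit of the rejection probability is at most
\[
\gamma+1-\Phi(z_{1-\alpha+\gamma}-3\epsilon/\sigma)\le\alpha+3\epsilon/\sigma .
\]
Letting $\epsilon\downarrow0$ proves (a).

For (b), the lower bound holds because $z_{1-\alpha+\gamma}\ge z_{1-\alpha}>0$. For the upper bound, take $\gamma=\alpha\hat w/2$, and use $0<\hat w\le1$ and $\hat\sigma^2\le8$.

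It remains to show that $\hat w\to0$. By Lemma~\ref{lem:fold}, $\hat\Gamma$ has the same limit in distribution as $K^{-1}\sum_k\Gamma_{\hat g_k}$. By Skorokhod's representation theorem, we may assume that it converges uniformly to this limit $\Gamma$ almost surely. Suppose that $\hat w>\epsilon$ along a subsequence. Along a further subsequence, the corresponding intervals contain a fixed interval $I$ of positive length. Since $e_m\to0$, the curve $\Gamma$ is at $L_1(I)$-distance zero from the affine functions. It is then affine on $I$, which has probability zero.
\end{proof}

\end{document}
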